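\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Div}{div}

\title{Dimension versus Smoothness in Subspace Regression\\ for Schr\"odinger Operators with Bounded Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that predict eigenspaces of a parametric operator become more accurate when they may output redundant vectors. We quantify how much redundancy a model of given smoothness needs for Dirichlet Schr\"odinger operators on the unit cube in dimension $d\ge2$, with potentials $0\le U\le M$. Let $r$ be the least dimension of a subspace that is an $L$-Lipschitz function of $U/M$ and always contains the first $k\ge2$ eigenfunctions, and put $\nu=1+\sqrt M/k^{1/d}$. For all $L$ above a dimensional constant, and without a spectral gap assumption, we prove
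\[
r\le C_d\,k\left[\nu^{d-1}+(\nu/\log L)^d\right].
\]
The second term is necessary up to a constant factor, so the bound has the exact order when $\log L\le\nu^{1/d}$. For $d\ge3$ the first term is necessary up to a factor of order $(\log2\nu)^{d-1}$, even for models that are merely continuous. In these dimensions the cost therefore falls from a volume to a surface area as smoothness is given up, and a topological obstruction stops it there, up to logarithms. As a by-product, the $k$-th eigenvalue has multiplicity at most $C_d(k+k^{1/d}M^{(d-1)/2})$.
\end{abstract}

\section{Introduction}
Reduced order modelling replaces a large problem by its projection on a small subspace. When the problem depends on parameters, the subspace can depend on them too, and the dependence can be learned from solved instances \cite{fanaskov}, \cite{franco}. Two quantities then compete. The dimension of the subspace sets the cost of the reduced problem, and the smoothness of the map from parameters to subspaces affects how hard that map is to learn.

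Eigenproblems give a clear illustration. The ideal subspace is spanned by the first $k$ eigenfunctions, but it jumps when the $k$-th eigenvalue crosses the next one. Fanaskov, Trifonov, Rudikov, Muravleva and Oseledets \cite{fanaskov} proposed \emph{subspace embedding}: predict a subspace of dimension $r>k$ and ask only that it contain the target. In one of their experiments with $k=10$, the test error falls from $30\%$ at $r=10$ to $2\%$ at $r=40$. The same device is used for Laplacians on point clouds in \cite{neo}. The analysis in \cite{fanaskov} shows that embedding can reduce the derivative of a differentiable curve of subspaces, and it counts eigenspaces of operators with constant coefficients. It gives no rate of exchange between dimension and smoothness. That paper closes by asking whether the gap between learned and optimal dimensions can be removed.

The usual regularity theory for eigenspaces does not answer this question, because it assumes that the eigenvalues of interest, or a cluster around them, are separated from the rest of the spectrum \cite{grubisic}, \cite{arrieta}, \cite{srivastava}. We assume only that the potential is bounded. For Schr\"odinger operators, the first example of \cite{fanaskov}, we show that the gap in dimension cannot be removed by any model of moderate Lipschitz constant when $d\ge2$, nor by any continuous model when $d\ge3$. These statements concern models that must work on the whole class of potentials.

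With $0\le U\le M$, $k\ge2$ and $\nu=1+\sqrt M/k^{1/d}$, the contributions are as follows.
\begin{enumerate}
\item For $d\ge2$ and every $L$ above a constant, an $L$-Lipschitz subspace of dimension $O(k\nu^{d-1}+k(\nu/\log L)^d)$ that contains the first $k$ eigenfunctions exactly.
\item A lower bound matching the second term. It holds for the mean training loss under an explicit distribution of potentials.
\item For $d\ge3$, a worst-case lower bound for all continuous models, matching the first term up to a power of $\log\nu$.
\item A bound on the number of eigenvalues near $\lambda_k$. For fixed $k$ it lowers the Weyl bound $O(M^{d/2})$ on the multiplicity to $O(M^{(d-1)/2})$.
\end{enumerate}

\section{Subspace regression with bounded potentials}
We first fix the problem and then list the predictors that motivate it. Positive constants $c,C,C_1,\dots$ depend only on $d$, and $c,C$ may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Function spaces are real.

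\subsection{Definition of the least dimension}
Let $\Omega=(0,1)^d$, $M>0$ and $\mathcal U_M=\{U\in L^\infty(\Omega):0\le U\le M\}$. The operator $H_U=-\Delta+U$ with Dirichlet conditions has eigenvalues $\lambda_1(U)\le\lambda_2(U)\le\dots$. The target $V_k(U)$ is the span of all eigenfunctions with eigenvalue at most $\lambda_k(U)$. If $\lambda_k$ is multiple we thus ask for its whole eigenspace. This strengthens the upper bound, and the lower bounds do not exploit it.

A \emph{predictor of dimension $r$} assigns to each $U\in\mathcal U_M$ an $r$-dimensional subspace $W(U)\subset L^2(\Omega)$. Write $P_W$ for the orthogonal projector on $W$. The predictor is \emph{$L$-Lipschitz} if, in operator norm,
\begin{equation}\label{eq:lip}
\|P_{W(U)}-P_{W(U')}\|\le L\,\frac{\|U-U'\|_\infty}{M}\qquad\text{for all }U,U'\in\mathcal U_M.
\end{equation}
For $L=\infty$ we require only that $U\mapsto P_{W(U)}$ be continuous in these norms. Accuracy is measured by the loss of \cite{fanaskov},
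\[
\mathcal L(W,V)=\dim V-\tr(P_WP_V).
\]
It vanishes exactly when $V\subset W$. It is at least $1$ when a nonzero element of $V$ is orthogonal to $W$. We study
\[
r(k,M,L)=\min\{r:\text{some $L$-Lipschitz predictor of dimension $r$ has }V_k(U)\subset W(U)\text{ for all }U\in\mathcal U_M\}.
\]
This is a subspace-valued relative of the continuous and stable nonlinear widths of \cite{dhm}, \cite{cdpw}. The answer will be expressed through
\[
\nu=1+\frac{\sqrt M}{k^{1/d}}.
\]
If $\Omega$ is divided into $k$ equal cubes, $\nu$ is roughly their side in units of the length $M^{-1/2}$ on which the potential can confine a function.

\subsection{Examples of predictors}
\textbf{Exact eigenspace.} A span of the first $k$ eigenfunctions has the smallest possible dimension, but it is discontinuous at crossings.

\textbf{Global basis.} A fixed subspace, such as the one produced by global proper orthogonal decomposition, has $L=0$.

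\textbf{Neural network.} A network outputs $r$ functions, that is, a linear map $Y(U):\mathbb R^r\to L^2(\Omega)$, and $W(U)$ is its range. If two such maps $Y,Y'$ have smallest singular values at least $\sigma>0$, the projectors on their ranges satisfy
\begin{equation}\label{eq:range}
\|P-P'\|=\max\{\|(I-P')P\|,\|(I-P)P'\|\}\le\|Y-Y'\|/\sigma,
\end{equation}
because a unit vector $Yy$ lies within $\|Y-Y'\|/\sigma$ of $Y'y$. So $L$ is at most the Lipschitz constant of the network divided by a lower bound for the singular values of its output.

\section{Theoretical results}
We state the trade-off first. We then describe how predictors of lower dimension fail, and record a spectral consequence.

\subsection{Dimension versus smoothness}
\begin{theorem}\label{th:main}
Let $d\ge2$. There are $c,C>0$ and $L_0\ge4$, depending only on $d$, such that the following holds for all $k\ge2$, $M>0$ and $L_0\le L\le\infty$.
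\begin{enumerate}
\item $r(k,M,L)\le Ck\left[\nu^{d-1}+(\nu/\log L)^d\right]$.
\item $r(k,M,L)\ge ck\,(\nu/\log L)^d$.
\item If $d\ge3$, then $r(k,M,L)\ge ck\,(\nu/\log2\nu)^{d-1}$.
\end{enumerate}
In particular, $r(k,M,L)\asymp k(\nu/\log L)^d$ when $\log L\le\nu^{1/d}$. Both lower bounds remain true if inclusion is relaxed to $\mathcal L(W(U),V_k(U))\le1/2$ for all $U\in\mathcal U_M$.
\end{theorem}
\begin{proof}Appendix~\ref{app:main}.\end{proof}

The area term comes from a decomposition adapted to $U$. We split a dyadic cube whenever its own ground state energy lies below $\lambda_k$. Fewer than $k$ cubes of each size can have this property, so the interfaces have small total area. We show that a function of low energy is determined by its local averages along the interfaces and on a fixed sparse net. The interfaces move with $U$, but the vector of averages in use is always sparse, and one fixed matrix compresses all such vectors. A Lipschitz decoder then turns these measurements into a subspace.

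Several ingredients are borrowed. The decomposition resembles nested dissection \cite{george} and the stopping-time arguments used to count eigenvalues \cite{fefferman}. The use of a net, together with the scarcity of regions of low energy, comes from multiplicity bounds for graphs \cite{jtyzz} and surfaces \cite{letrouit}. The compression step is standard in compressed sensing \cite{bddw}.

\subsection{How small predictors fail}
\begin{theorem}\label{th:lower}
There is $c>0$, depending only on $d$, with the following properties.
\begin{enumerate}
\item Let $d\ge1$, $2\le L<\infty$ and $1\le k\le N:=\lfloor c\sqrt M/\log L\rfloor^d$. There is a finitely supported probability distribution on $\mathcal U_M$, with $\dim V_k(U)=k$ on its support, such that every $L$-Lipschitz predictor of dimension $r$ satisfies
\[
\frac1k\,\mathbb E\,\mathcal L(W(U),V_k(U))\ge1-\frac rN-\frac1L.
\]
\item Let $d\ge3$, $k\ge2$ and $r<ck(\nu/\log2\nu)^{d-1}$. For every continuous predictor of dimension $r$ there are $U\in\mathcal U_M$ and a nonzero function in $V_k(U)$ that is orthogonal to $W(U)$.
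\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{app:lower}.\end{proof}

Part 1 is a tunnelling effect. Identical wells at spacing $C\log L/\sqrt M$ interact so weakly that a perturbation much smaller than $M/L$ decides which $k$ of them carry the eigenspace.

Part 2 is topological. The potential has two interlaced networks of wells, and antipodal points of a parameter sphere exchange them. The dimension of the sphere can be as large as the number of vertices needed to cut a grid in half, which is again an area. Graphs embedded in dimension three or more were used by Colin de Verdi\`ere to create high multiplicities \cite{cdv}, and antipodal arguments on sign patterns of eigenvectors appear in \cite{ls}. Our construction needs no high multiplicity: for even $k$, every potential in the family has $\lambda_k<\lambda_{k+1}$.

\subsection{Size of eigenvalue clusters}
\begin{theorem}\label{th:count}
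Let $d\ge2$, $k\ge1$, $U\in\mathcal U_M$ and $\ell\ge1$. Then
\[
\#\left\{j:\lambda_j(U)\le\lambda_k(U)+(M+k^{2/d})e^{-C\ell}\right\}\le Ck\left[\nu^{d-1}+(\nu/\ell)^d\right].
\]
In particular, $\lambda_k(U)$ has multiplicity at most $C(k+k^{1/d}M^{(d-1)/2})$.
\end{theorem}
\begin{proof}Appendix~\ref{app:count}.\end{proof}

Comparison with the Laplacian gives only the Weyl bound $C(k+M^{d/2})$. The multiplicity statement is of interest for $d\ge3$, since in two dimensions there are bounds independent of the potential \cite{kokarev}. The arguments of \cite{jtyzz}, \cite{letrouit} apply to much more general geometries, where they save logarithmic or doubly logarithmic factors over the volume. For $d\le3$, Bourgain and Klein \cite{bk} count eigenvalues in short windows at any energy by unique continuation. Our proof uses the position of $\lambda_k$ in the spectrum instead, and it works in every dimension $d\ge2$.

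\section{Consequences for subspace embedding}
In this section $d\ge2$, $k\ge2$, and predictors must contain $V_k(U)$ for all $U\in\mathcal U_M$.

\textbf{The rate of exchange is exponential.} Suppose $Ck\nu^{d-1}\le r\le ck\nu^d$, with $C$ large and $c$ small. Solving parts 1 and 2 of Theorem~\ref{th:main} for $L$, we find that the infimum $L(r)$ of Lipschitz constants of predictors of dimension at most $r$ satisfies
\[
\log L(r)\asymp\frac{\sqrt M}{r^{1/d}}.
\]
Added vectors thus act on the exponent of the Lipschitz constant. This is a quantitative form of the smoothing mechanism proposed in \cite{fanaskov}, and it holds although the target itself is discontinuous.

\textbf{Moderately smooth predictors need almost the Weyl count.} At $L=L_0$ the least dimension has order $k+M^{d/2}$, and the lower bound also covers every global basis. Allowing $L$ to grow as a fixed power of $\nu$ saves only a factor of order $(\log\nu)^d$.

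\textbf{Adaptation can nevertheless save a power of $M$.} For large $\nu$ and $\log L=\nu^{1/d}$, dimension $Ck\nu^{d-1}$ is enough. For $d\ge3$, no larger Lipschitz constant improves this by more than a factor $C(\log2\nu)^{d-1}$. For example, the first two eigenfunctions in three dimensions obey
\[
r(2,M,L_0)\asymp M^{3/2},\qquad \frac{cM}{\log^2M}\le r(2,M,\infty)\le CM\qquad(M\ge2).
\]

\textbf{Lower accuracy does not help.} The upper bound gives zero loss, while the lower bounds allow loss $1/2$. The same estimates therefore hold at every tolerance in between.

\section{Conclusion}
For Schr\"odinger operators with bounded potentials, the gap between predicted and optimal dimension is a property of the problem, and better training cannot remove it. We found its order in every dimension $d\ge2$ for $L_0\le L\le\exp(\nu^{1/d})$, and up to a logarithmic factor for all larger $L$ when $d\ge3$. We have not removed that factor, and for $d=2$ we have not determined the order at larger $L$. Our predictor is built from spectral data of $H_U$, so it shows what can be represented and is not a fast algorithm. The lower bounds use designed potentials, and a particular data distribution may be easier. Operators with a variable diffusion coefficient are not covered.

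\appendix
\section{Proof of Theorem 1}\label{app:main}
Sections A.1--A.3 prove part 1 and are valid for every $k\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|u\|_Q$ for the norm in $L^2(Q)$, and $[t]_0^1=\min\{1,\max\{0,t\}\}$.

\subsection{Scaling and local averages}
Let $n$ be the least power of two with $n^2\ge M+4\pi^2dk^{2/d}$. Then $n\asymp k^{1/d}\nu$ and
\[
\lambda_k(U)\le M+\pi^2d\lceil k^{1/d}\rceil^2\le n^2.
\]
Dilating by $n$ divides all energies by $n^2$, so from now on
\[
\Omega=(0,n)^d,\qquad0\le U\le1,\qquad0<\lambda_k(U)\le1.
\]
Since $n^2\ge M$, a Lipschitz constant with respect to the rescaled potential is also a valid constant in (\ref{eq:lip}).

Fix a power of two $\ell\in[1,n]$. Divide $\Omega$ into $J=(n/h)^d$ cubes of side $h$, called \emph{cells}. Here $1/h\ge2$ is an integer that will depend only on $d$. Define $S:L^2(\Omega)\to\mathbb R^J$ by $(Su)_\omega=h^{-d/2}\int_\omega u$, so that $\|S\|=1$. Let $\Gamma$ contain one cell from each dyadic cube of side $\ell$.

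\begin{lemma}\label{le:poincare}
Let $A\ge1$, and let $h$ be small enough in terms of $A$ and $d$. There is $C_1=C_1(h,d)>0$ with the following property. If $X$ is a measurable vector field with $|X|\le A$, $u\in H^1(\Omega)$ and $G=\nabla u-Xu$, then
\begin{align}
\|u\|_\omega^2&\le2(Su)_\omega^2+4h^2\|G\|_\omega^2\quad\text{for every cell }\omega,\label{eq:cell}\\
\|u\|^2&\le e^{C_1\ell}\Big(\|G\|^2+\sum_{\omega\in\Gamma}(Su)_\omega^2\Big).\label{eq:net}
\end{align}
\end{lemma}
\begin{proof}
By the Poincar\'e inequality,
\[
\|u\|_\omega^2\le(Su)_\omega^2+h^2\|\nabla u\|_\omega^2\le(Su)_\omega^2+2h^2\|G\|_\omega^2+2A^2h^2\|u\|_\omega^2.
\]
This gives (\ref{eq:cell}) when $2Ah\le1$. If $\omega,\omega'$ share a face, the Poincar\'e inequality on their union gives
\[
\|u\|_{\omega\cup\omega'}\le C_0\left(|(Su)_\omega|+h\|\nabla u\|_{\omega\cup\omega'}\right)
\]
with $C_0=C_0(d)\ge1$. When $2C_0Ah\le1$ we can again absorb the term $Xu$, and
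\[
|(Su)_{\omega'}|\le\|u\|_{\omega\cup\omega'}\le2C_0\left(|(Su)_\omega|+\|G\|_{\omega\cup\omega'}\right).
\]
Let $R$ be a dyadic cube of side $\ell$ and $\omega_0$ its cell in $\Gamma$. Each cell $\omega\subset R$ is reached from $\omega_0$ in at most $d\ell/h$ such steps inside $R$. Hence $\|u\|_\omega\le(4C_0)^{d\ell/h}(|(Su)_{\omega_0}|+\|G\|_R)$. Square, sum over the $(\ell/h)^d$ cells of $R$, and sum over $R$.
\end{proof}

\subsection{Sparse measurements that detect low energy}
Let $Q\subset\Omega$ be a dyadic cube of side at least $1$. Let $e_Q(U)$ be the lowest Dirichlet eigenvalue of $-\Delta+U$ on $Q$, and $\varphi_Q>0$ its eigenfunction. Then $\Delta\varphi_Q=(U-e_Q)\varphi_Q$ and $|U-e_Q|\le1+\pi^2d$. The Harnack inequality and interior $W^{2,p}$ estimates \cite[Theorems 8.20 and 9.11]{gt} give $A=A(d)\ge1$ such that
\begin{equation}\label{eq:harnack}
|\nabla\varphi_Q(x)|\le A\varphi_Q(x)\qquad\text{for }x\in Q\text{ with }\dist(x,\partial Q)\ge1/2.
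\end{equation}
Put $B=2A+1$. Fix $h$ as in Lemma~\ref{le:poincare} with also $8Bh^2\le1$, and set
\[
\delta=\frac{e^{-C_1\ell}}{8B+2}.
\]

Define $t_\Omega=1$, and $t_Q(U)=[(\lambda_k(U)-e_Q(U))/\delta]_0^1$ for $Q\ne\Omega$. If $Q$ has side at least $2$, let $\Sigma_Q$ be the union of the unit lattice cubes in $Q$ that touch the boundary of one of its $2^d$ children. Give each cell the weight
\[
w_\omega(U)=\begin{cases}1,&\omega\in\Gamma,\\ \max\{t_Q(U):\omega\subset\Sigma_Q\},&\omega\notin\Gamma.\end{cases}
\]
The maximum is over a nonempty set, since $\Sigma_Q=Q$ for cubes of side $2$. Eigenvalues are $1$-Lipschitz in $U$, so every weight is $(2/\delta)$-Lipschitz. Let $E(U)$ be the span of the eigenfunctions of $H_U$ with eigenvalue at most $\lambda_k(U)+\delta$.

\begin{lemma}\label{le:detect}
There is an integer $s$, independent of $U$, with
\[
(n/\ell)^d\le s\le\min\{J,\ Ck^{1/d}n^{d-1}+(n/\ell)^d\},
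\]
such that for each $U$ at most $s$ weights are nonzero. Moreover,
\[
|\diag(w(U))Su|\ge\delta\|u\|\qquad\text{for all }u\in E(U).
\]
\end{lemma}
\begin{proof}
\emph{Sparsity.} Fewer than $k$ dyadic cubes of a given side have $e_Q<\lambda_k$. Otherwise their ground states, which have disjoint supports, would contradict the min-max principle. If $Q$ has side $2^j$, then $\Sigma_Q$ contains at most $C2^{j(d-1)}$ cells. So the number of nonzero weights outside $\Gamma$ is at most
\[
C\sum_{j\ge1}\min\{k,(n/2^j)^d\}\,2^{j(d-1)}\le Ck^{1/d}n^{d-1}.
\]
To see the last bound, split the sum at $2^j=nk^{-1/d}$. Both parts are geometric because $d\ge2$. Finally, $\Gamma$ has $(n/\ell)^d$ cells.

\emph{Decomposition.} Starting from $\Omega$, split a cube into its children whenever its side is at least $2$ and $t_Q=1$. Call the cubes of the final partition \emph{leaves}. Let $\Sigma$ be the union of the unit cubes that touch the boundary of their own leaf. Every leaf has a parent with $t_Q=1$, so $w_\omega=1$ for all cells in $\Sigma$. A leaf $Q$ not contained in $\Sigma$ has side at least $4$ and was not split. Hence it satisfies $e_Q>\lambda_k-\delta$.

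\emph{Energy inequality.} We use the classical vector field method for lower bounds on energy \cite{hersch}. On each leaf $Q$ put
\[
\chi=[2\dist(\cdot,\partial Q)-1]_0^1,\qquad X=\chi\,\frac{\nabla\varphi_Q}{\varphi_Q}.
\]
The field $X$ vanishes near the boundaries of the leaves, and $|X|\le A$ by (\ref{eq:harnack}). Its weak divergence is bounded, and on $Q$
\[
U-\Div X-|X|^2=(1-\chi)U+\chi e_Q-\nabla\chi\cdot\frac{\nabla\varphi_Q}{\varphi_Q}+\chi(1-\chi)\frac{|\nabla\varphi_Q|^2}{\varphi_Q^2}.
\]
Outside $\Sigma$ this equals $e_Q>\lambda_k-\delta$. On $\Sigma$ it is at least $-2A\ge\lambda_k-B$. For $u\in H_0^1(\Omega)$ and $G=\nabla u-Xu$, integration by parts gives
\[
\int|\nabla u|^2+Uu^2=\|G\|^2+\int(U-\Div X-|X|^2)u^2\ge\|G\|^2+(\lambda_k-\delta)\|u\|^2-B\|u\|_\Sigma^2.
\]

\emph{Detection.} Let $u\in E(U)$ and $y=\diag(w)Su$. The left side above is at most $(\lambda_k+\delta)\|u\|^2$. Using (\ref{eq:cell}) on the cells of $\Sigma$, we obtain
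\[
\|G\|^2\le2\delta\|u\|^2+2B|y|^2+4Bh^2\|G\|^2,
\]
and therefore $\|G\|^2\le4\delta\|u\|^2+4B|y|^2$. Now (\ref{eq:net}) gives
\[
\|u\|^2\le e^{C_1\ell}\left(4\delta\|u\|^2+(4B+1)|y|^2\right)\le\tfrac12\|u\|^2+\tfrac1{2\delta}|y|^2.
\]
Thus $|y|\ge\sqrt\delta\,\|u\|\ge\delta\|u\|$.
\end{proof}

\subsection{Compression and decoding}
\begin{lemma}\label{le:compress}
Let $1\le s\le J$ and $\varepsilon=(s/J)^2/1500$. There are $r\le2s$ and $\Phi\in\mathbb R^{r\times J}$ with $\|\Phi\|\le1$ such that $|\Phi y|\ge\varepsilon|y|$ for every $y$ with at most $s$ nonzero entries.
\end{lemma}
\begin{proof}
If $2s>J$, take the identity. Otherwise let $\Xi$ be a $2s\times J$ matrix with independent standard Gaussian entries, and put $\Phi=\Xi/(4\sqrt J)$. The bound $\mathbb E\|\Xi\|\le\sqrt{2s}+\sqrt J$ \cite[Theorem 5.32]{vershynin} shows that $\|\Phi\|\le1$ with probability at least $1/2$. For a fixed unit vector $y$, bounding the Gaussian density by its maximum gives
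\[
\mathbb P(|\Phi y|\le2\varepsilon)\le\frac{(32\varepsilon^2J)^s}{s!}\le(32e\varepsilon^2J/s)^s.
\]
The $s$-sparse unit vectors have an $\varepsilon$-net of at most $(eJ/s)^s(3/\varepsilon)^s$ unit vectors. The probability that $|\Phi y|\le2\varepsilon$ somewhere on the net is at most $(96e^2/1500)^s<1/2$. So some $\Phi$ has norm at most $1$ and satisfies $|\Phi y|>2\varepsilon$ on the net. The triangle inequality completes the proof.
\end{proof}

Apply Lemma~\ref{le:compress} with the $s$ of Lemma~\ref{le:detect}, and put $\kappa=\varepsilon\delta/2$. Since $s/J\ge(h/\ell)^d$, we have $e^{-C\ell}\le\kappa\le1$. Choose $r$ orthonormal functions with zero mean on every cell, and let $Z:L^2(\Omega)\to\mathbb R^r$ take inner products with them. Then $ZZ^*=I$ and $ZS^*=0$. Define
\[
T(U)=\Phi\diag(w(U))S+\kappa Z.
\]
The map $U\mapsto T(U)$ is $\kappa^{-1}$-Lipschitz, and
\begin{equation}\label{eq:T}
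\|T\|\le2,\qquad TT^*\ge\kappa^2I,\qquad|Tu|\ge\kappa\|u\|\quad\text{for }u\in E(U).
\end{equation}

Fix a smooth nondecreasing function $f$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
\Lambda_U=(H_U-\lambda_k(U))/\delta,\qquad F(U)=f(\Lambda_U).
\]
Then $0\le F\le I$, $F=0$ on $V_k(U)$, and $F=I$ on $E(U)^\perp$.

We claim that $F$ is $(C/\delta)$-Lipschitz in $U$. The spectrum of $\Lambda_U$ lies in $[-1/\delta,\infty)$. There $1-f$ agrees with the compactly supported function $g(t)=f(t+1+1/\delta)-f(t)$. Write $g(t)=\int\widehat g(\xi)e^{i\xi t}d\xi$. Since $g'$ is a difference of two translates of $f'$, we have $\int|\xi\widehat g(\xi)|d\xi\le C$. By Duhamel's formula,
\[
\|e^{i\xi\Lambda_U}-e^{i\xi\Lambda_{U'}}\|\le|\xi|\,\|\Lambda_U-\Lambda_{U'}\|\le2|\xi|\,\|U-U'\|_\infty/\delta.
\]
Integration against $|\widehat g|$ proves the claim.

Now let $K=T^*T+F$. Write a unit vector as $u=u_1+u_2$, with $u_1\in E(U)$ and $u_2\perp E(U)$. If $\|u_2\|\ge\kappa/8$, then $\langle Fu,u\rangle\ge\kappa^2/64$. Otherwise $\|u_1\|\ge1/2$, and (\ref{eq:T}) gives $|Tu|\ge\kappa/2-\kappa/4$. Hence $\kappa^2I/64\le K\le5I$. The predictor is
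\[
W(U)=\operatorname{range}Y(U),\qquad Y(U)=K(U)^{-1}T(U)^*.
\]
It has three properties.
\begin{itemize}
\item $\|Yy\|\ge\kappa|y|/5$ for all $y\in\mathbb R^r$, so $\dim W(U)=r$.
\item If $u\in V_k(U)$, then $Ku=T^*Tu$, so $u=YTu\in W(U)$.
\item $K$ is $C\kappa^{-1}$-Lipschitz, so $K^{-1}$ and $Y$ are $C\kappa^{-5}$-Lipschitz. By (\ref{eq:range}), the predictor has Lipschitz constant at most $C\kappa^{-6}\le e^{C_2\ell}$.
\end{itemize}
Take $L_0=\max\{4,e^{C_2}\}$. Given $L\ge L_0$, let $\ell$ be the largest power of two not exceeding $\min\{n,(\log L)/C_2\}$. The predictor is then $L$-Lipschitz, and
\[
r\le2s\le C\left[k^{1/d}n^{d-1}+(n/\log L)^d\right]\le Ck\left[\nu^{d-1}+(\nu/\log L)^d\right].
\]
This proves part 1.

\subsection{Parts 2 and 3}
Suppose an $L$-Lipschitz predictor of dimension $r$ has loss at most $1/2$ everywhere. The loss is at least $k-r$, so $r\ge k$. This proves part 2 when $\nu/\log L$ is below any fixed constant.

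Above a sufficiently large constant we have $\sqrt M\ge k^{1/d}\nu/2$. The number $N$ of Theorem~\ref{th:lower} then satisfies $N\ge k$ and $N\ge ck(\nu/\log L)^d$. Since $k\ge2$ and $L\ge4$, part 1 of that theorem gives $1/4\ge1-r/N-1/4$, that is, $r\ge N/2$.

Part 3 follows from part 2 of Theorem~\ref{th:lower}, because a target function orthogonal to $W(U)$ forces a loss of at least $1$. \qed

\section{Proof of Theorem 2}\label{app:lower}
\subsection{Potentials with prescribed wells}
We prescribe a positive solution first and read off the potential from it. Fix a smooth radial probability density $\rho$ supported in the unit ball, and put $E_0=1+\|\nabla\rho\|_{L^1}$.

Let $R=[0,b]^d$ with $b$ a positive integer, and let $g:R\to\mathbb R$ be $1$-Lipschitz. Extend $g$ to $\mathbb R^d$ by repeated even reflection in the faces. The extension is still $1$-Lipschitz. Define
\[
\varphi=\exp(\rho*g),\qquad U_g=E_0+\frac{\Delta\varphi}{\varphi}=E_0+\Delta(\rho*g)+|\nabla(\rho*g)|^2.
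\]
Then $|\log\varphi-g|\le1$ and $0\le U_g\le2E_0$. Both $\varphi$ and $U_g$ depend continuously on $g$ in the uniform norm. By symmetry, the normal derivative of $\varphi$ vanishes on $\partial R$. Integration by parts gives, for all $u\in H^1(R)$,
\begin{equation}\label{eq:ground}
q_R(u):=\int_R|\nabla u|^2+(U_g-E_0)u^2=\int_R\varphi^2|\nabla(u/\varphi)|^2\ge0.
\end{equation}

Call a $1$-Lipschitz function $g:R\to(-\infty,0]$ a \emph{hill} with top $z$ if $g(z)=0$ and every $x\in R$ is joined to $z$ by a path in $R$ on which $g\ge g(x)$.

\begin{lemma}\label{le:wells}
Let $g=\max_ig_i$ be the maximum of one or two hills, and let $\tau\ge1$. Suppose that the sets $\{g_i\ge-\tau-1\}$ are disjoint and do not meet $\partial R$.
\begin{enumerate}
\item On a subspace of $H^1(R)$ defined by one linear condition per hill, $q_R(u)\ge\gamma\|u\|_R^2$, where $\gamma=cb^{-2d}\le1$.
\item Put $\chi_i=[g_i+\tau+1]_0^1$ and $\psi_i=\chi_i\varphi/\|\chi_i\varphi\|_R$. These functions have disjoint supports in the interior of $R$, and $q_R(\psi_i)\le\eta$, where $\eta=Cb^de^{-2\tau}$.
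\end{enumerate}
\end{lemma}
\begin{proof}
1. We use the method of canonical paths \cite{ds}. For each hill fix a closed unit lattice cube $Q_i\subset R$ containing its top, and require $f=u/\varphi$ to have zero mean on $Q_i$.

Let $Q\subset R$ be a unit lattice cube with centre $x$, and choose $i$ with $g(x)=g_i(x)$. There is a path from $x$ to the top of $g_i$ on which $g\ge g(x)$. The closed unit cubes of $R$ that meet this path are connected through common faces. Among them choose a chain of distinct cubes from $Q$ to $Q_i$. It has at most $b^d$ members, and $\varphi\ge c\sup_Q\varphi$ on each of them.

Apply the Poincar\'e inequality on $Q$ and on consecutive pairs of the chain, and then the Cauchy--Schwarz inequality. This gives $\|f\|_Q^2\le Cb^d\int_{\rm chain}|\nabla f|^2$. Multiplying by $\sup_Q\varphi^2$ and using (\ref{eq:ground}), we get $\|u\|_Q^2\le Cb^dq_R(u)$. Sum over the $b^d$ cubes $Q$.

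2. We have $|\nabla\chi_i|\le1$, and $\nabla\chi_i=0$ almost everywhere outside $\{-\tau-1\le g_i\le-\tau\}$. On that set $g=g_i$ by disjointness, so $\varphi\le e^{1-\tau}$. Thus $q_R(\chi_i\varphi)\le b^de^{2-2\tau}$. Within distance $1$ of the top, $\chi_i=1$ and $\varphi\ge e^{-2}$. Hence $\|\chi_i\varphi\|_R\ge c$.
\end{proof}

In the rest of this appendix we dilate by $n=\sqrt{M/(3E_0)}$. Then $\Omega=(0,n)^d$, the admissible potentials are $0\le U\le3E_0$, and (\ref{eq:lip}) implies $\|P_{W(U)}-P_{W(U')}\|\le L\|U-U'\|_\infty$.

\begin{lemma}\label{le:quasi}
Suppose $\lambda_1(U)\ge E_0$ and $\lambda_{j+1}(U)\ge E_0+\beta$. Let $\Psi$ be spanned by $j$ unit functions in $H_0^1(\Omega)$ with disjoint supports and energies at most $E_0+\eta$, where $\eta<\beta$. Then $\lambda_j(U)\le E_0+\eta$, $\dim V_j(U)=j$, and
\[
\|P_{V_j(U)}-P_\Psi\|\le\sqrt{\eta/\beta}<1.
\]
\end{lemma}
\begin{proof}
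Every unit $\psi\in\Psi$ has energy at most $E_0+\eta$. The min-max principle gives the first two claims. Expansion in eigenfunctions gives $\beta\|(I-P_{V_j(U)})\psi\|^2\le\eta$. The last claim follows because the two subspaces have the same dimension.
\end{proof}

\subsection{Part 1}
Let $b=b_0+\lceil8\log L\rceil$ and $\varepsilon=e^{-b/4}$. Apply Lemma~\ref{le:wells} to the single hill $g(x)=-|x-z|$, where $z$ is the centre of $R$, with $\tau=b/2-2$. Then $\eta\le Cb^de^{-b}$. Choose the integer $b_0=b_0(d)$ so large that
\[
\tau\ge1,\qquad\varepsilon\le\gamma,\qquad2\sqrt{\eta/\varepsilon}\le\varepsilon,\qquad(L+1)\varepsilon\le1/L.
\]
We have $b\le C\log L$. So, if $c$ in the theorem is small, $\overline\Omega$ contains $N$ translates $R_1,\dots,R_N$ of $R$ with disjoint interiors. Translate $U_g$ and the test function to each $R_i$, and call the latter $\psi_i$. For $\mathcal I\subset\{1,\dots,N\}$ set
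\[
U_{\mathcal I}=\begin{cases}U_g&\text{on }R_i,\ i\in\mathcal I,\\U_g+\varepsilon&\text{on }R_i,\ i\notin\mathcal I,\\3E_0&\text{elsewhere}.\end{cases}
\]
The distribution in the theorem is that of $U_{\mathcal I}$, with $\mathcal I$ uniform among the sets of size $k$.

Fix such a set, and split the energy integral over the cubes and their complement. By (\ref{eq:ground}) and Lemma~\ref{le:wells}, $\lambda_1(U_{\mathcal I})\ge E_0$ and $\lambda_{k+1}(U_{\mathcal I})\ge E_0+\varepsilon$. Let $\Psi=\operatorname{span}\{\psi_i:i\in\mathcal I\}$. By Lemma~\ref{le:quasi}, $\dim V_k(U_{\mathcal I})=k$, and $P_{V_k(U_{\mathcal I})}-P_\Psi$ has norm at most $\varepsilon/2$. Its rank is at most $2k$, so its trace norm is at most $k\varepsilon$. Since $\|U_{\mathcal I}-U_\emptyset\|_\infty\le\varepsilon$,
\[
\tr\left(P_{W(U_{\mathcal I})}P_{V_k(U_{\mathcal I})}\right)\le\sum_{i\in\mathcal I}\|P_{W(U_\emptyset)}\psi_i\|^2+k(L+1)\varepsilon.
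\]
The $\psi_i$ are orthonormal, so $\sum_{i=1}^N\|P_{W(U_\emptyset)}\psi_i\|^2\le r$. The mean of the right side is therefore at most $kr/N+k/L$, as required.

\subsection{Part 2}
If $\nu$ is below a fixed constant and $c$ is small, the hypothesis gives $r<k$, and the claim follows by counting dimensions. So we may assume that $\nu$ is as large as needed in terms of $d$. Put
\[
m=\lfloor k/2\rfloor,\qquad b=\left\lfloor n/\lceil m^{1/d}\rceil\right\rfloor\asymp\nu,\qquad\tau=2d\log b.
\]
Then $\overline\Omega$ contains $m$ translates $R_1,\dots,R_m$ of $R=[0,b]^d$ with disjoint interiors. In Lemma~\ref{le:wells} we have $\eta/\gamma\le Cb^{-d}<1$. We first construct a family of potentials on $R$.

\medskip\noindent\textbf{Step 1: a doubled grid.}
To each $v\in\mathbb Z^d$ attach two \emph{terminals} $z_v^\pm=v+o^\pm(v\bmod3)$, with offsets of length at most $1/10$. A \emph{wire} is a segment joining a terminal of $v$ to a terminal of a lattice neighbour of $v$. We claim that, for generic offsets, any two wires without a common terminal are at distance at least some $\alpha\in(0,4/5]$.

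If the underlying lattice edges have no common vertex, the distance is at least $4/5$. Otherwise the two or three vertices involved are distinct modulo $3$, so the four terminals have four independently chosen offsets. Because $d\ge3$, these terminals are generically affinely independent, and then the wires are disjoint. There are only finitely many such pairs up to translation by $3\mathbb Z^d$. This proves the claim. Fix one choice of offsets for each $d$.

Scale all terminals and wires by $a=(2\tau+3)/\alpha$. Keep those over the grid $\{1,\dots,p\}^d$, where
\[
p=\lfloor b/a\rfloor-1\asymp b/\log b.
\]
The wires now lie in $R$, at distance at least $0.9a>\tau+1$ from $\partial R$. Wires without a common terminal are at distance at least $2\tau+3$.

\medskip\noindent\textbf{Step 2: signs with few zeros.}
Let $D=\lceil p^{d-1}/(2d)\rceil-1$, and assign distinct real numbers $t_v$ to the grid vertices. For $\theta$ in the unit sphere $\mathbb S^D\subset\mathbb R^{D+1}$, put
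\[
y_v(\theta)=\sum_{i=0}^D\theta_it_v^{\,i}.
\]
These functions are odd, and for each $\theta$ at most $D$ of them vanish.

Call a set of vertices \emph{large} if it is connected and has more than $p^d/2$ elements. For every $\theta$, some large set contains no zero of $y(\theta)$. Indeed, join each of the $p^{2d}$ ordered pairs of vertices by the path that corrects the coordinates one after another. A given vertex lies on at most $dp^{d+1}$ of these paths. Since $Ddp^{d+1}<p^{2d}/2$, more than half of the paths avoid all zeros. Hence some vertex is joined by such paths to more than half of the grid.

Define heights
\[
\widetilde\mu_v(\theta)=\max_{\mathcal C\ni v,\ \mathcal C\text{ large}}\ \min_{w\in\mathcal C}|y_w(\theta)|,\qquad\mu_v(\theta)=\frac{\widetilde\mu_v(\theta)}{\max_w\widetilde\mu_w(\theta)}.
\]
The denominator is positive by the previous paragraph. Each $\mu_v$ is continuous and even, and $\mu_v>0$ implies $y_v\ne0$. For $0<t\le1$, the set $\{v:\mu_v\ge t\}$ is a nonempty union of large sets. Any two large sets intersect, so this set is connected.

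\medskip\noindent\textbf{Step 3: two hills exchanged by the antipodal map.}
For a grid edge $vw$ put $\mu_{vw}=\min\{\mu_v,\mu_w\}$. When $\mu_{vw}>0$, let $I_{vw}^+(\theta)$ be the wire joining the terminals of $v$ and $w$ labelled $\operatorname{sign}y_v$ and $\operatorname{sign}y_w$. Let $I_{vw}^-(\theta)$ join the other two terminals. Define
\[
g_\theta^\pm(x)=\log\max_{vw}\left(\mu_{vw}(\theta)\,e^{-\dist(x,I_{vw}^\pm(\theta))}\right),
\]
where a term with $\mu_{vw}=0$ is read as zero. The set $\{\mu_v=1\}$ is large, so it contains an edge, and the maximum is positive.

Each term is continuous in $(\theta,x)$: its wire is locally constant where $\mu_{vw}>0$, and the term is bounded by $\mu_{vw}$. So $g_\theta^\pm$ depends continuously on $\theta$ in the uniform norm. It is $1$-Lipschitz and nonpositive, and
\begin{equation}\label{eq:swap}
g_{-\theta}^\pm=g_\theta^\mp.
\end{equation}

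We check that $g_\theta^+$ is a hill; the same then holds for $g_\theta^-$ by (\ref{eq:swap}). Fix $v_0$ with $\mu_{v_0}=1$, and take as top its terminal labelled $\operatorname{sign}y_{v_0}$. Since $v_0$ has a neighbour of height $1$, the function vanishes there. Given $x$, choose a maximising edge $vw$ and move straight to the nearest point of $I_{vw}^+$. Along this segment $g_\theta^+\ge g_\theta^+(x)$. Then follow wires $I^+$ over the connected set of vertices of height at least $\mu_{vw}$ until the top is reached. On these wires $g_\theta^+\ge\log\mu_{vw}\ge g_\theta^+(x)$.

The set $\{g_\theta^\pm\ge-\tau-1\}$ lies within distance $\tau+1$ of the wires $I^\pm(\theta)$. A wire $I^+$ and a wire $I^-$ never share a terminal. By Step 1, the two sets are disjoint and avoid $\partial R$. Thus Lemma~\ref{le:wells} applies to $g_\theta=\max\{g_\theta^+,g_\theta^-\}$. By (\ref{eq:swap}), the potential $U_{g_\theta}$ is even in $\theta$. The test functions $\psi_\theta^\pm$ are continuous in $\theta$ as elements of $L^2$, and $\psi_{-\theta}^\pm=\psi_\theta^\mp$.

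\medskip\noindent\textbf{Step 4: line bundles inside the target.}
For $\boldsymbol\theta=(\theta^1,\dots,\theta^m)\in(\mathbb S^D)^m$, let $U_{\boldsymbol\theta}$ be the translate of $U_{g_{\theta^j}}$ on each $R_j$, and $3E_0$ elsewhere. This defines a continuous map from $\mathcal B=(\mathbb{RP}^D)^m$ to the admissible potentials. Let $\psi_j^\pm$ be the two test functions in $R_j$.

Splitting the energy integral as in part 1 gives $\lambda_1\ge E_0$ and $\lambda_{2m+1}\ge E_0+\gamma$. By Lemma~\ref{le:quasi}, $\lambda_{2m}\le E_0+\eta<E_0+\gamma$, and the projector $\Pi(\boldsymbol\theta)$ on $V_{2m}(U_{\boldsymbol\theta})$ is injective on the span of the test functions. Because of this gap, $\Pi$ is continuous. Hence the functions
\[
u_j(\boldsymbol\theta)=\Pi(\boldsymbol\theta)(\psi_j^+-\psi_j^-)\in V_{2m}(U_{\boldsymbol\theta})\subset V_k(U_{\boldsymbol\theta}),\qquad j=1,\dots,m,
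\]
are continuous in $\boldsymbol\theta$ and linearly independent. The function $u_j$ is odd in $\theta^j$ and even in the other variables. It therefore spans a line bundle $\xi_j$ over $\mathcal B$, isomorphic to the pullback of the tautological bundle of the $j$-th factor.

\medskip\noindent\textbf{Step 5: the obstruction.}
Let $W$ be a continuous predictor of dimension $r$. Suppose that for no $U$ is a nonzero element of $V_k(U)$ orthogonal to $W(U)$. Then $P_{W(U_{\boldsymbol\theta})}$ embeds $\xi_1\oplus\dots\oplus\xi_m$ in the rank $r$ bundle over $\mathcal B$ with fibres $W(U_{\boldsymbol\theta})$. That bundle is pulled back from the convex set of admissible potentials, so it is trivial. Let $\xi^\perp$ be the orthogonal complement of the image. It has rank $r-m$.

We use three standard facts about Stiefel--Whitney classes \cite[\S4]{ms}. The total class is multiplicative on direct sums and equals $1$ for a trivial bundle. It has no terms of degree above the rank. In
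\[
H^*(\mathcal B;\mathbb Z_2)=\mathbb Z_2[\zeta_1,\dots,\zeta_m]/(\zeta_1^{D+1},\dots,\zeta_m^{D+1}),
\]
the total class of $\xi_j$ is $1+\zeta_j$. It follows that the total class of $\xi^\perp$ is
\[
\prod_{j=1}^m(1+\zeta_j)^{-1}=\prod_{j=1}^m(1+\zeta_j+\dots+\zeta_j^D).
\]
Its term of degree $mD$ is $\zeta_1^D\cdots\zeta_m^D\ne0$, so $r-m\ge mD$. Consequently
\[
r\ge m(D+1)\ge\frac{mp^{d-1}}{2d}\ge ck\left(\frac{\nu}{\log2\nu}\right)^{d-1}.
\]
This is the contrapositive of part 2. \qed

\section{Proof of Theorem 3}\label{app:count}
Use the scaling of Appendix~\ref{app:main}. Apply Lemma~\ref{le:detect} with net spacing $\ell'$, the largest power of two not exceeding $\min\{\ell,n\}$. For fixed $U$, the map $\diag(w(U))S$ is injective on $E(U)$ and has rank at most $s$. Hence
\[
\dim E(U)\le Ck^{1/d}n^{d-1}+(n/\ell')^d\le Ck\left[\nu^{d-1}+(\nu/\ell)^d\right].
\]
In the original units, $E(U)$ contains all eigenfunctions with eigenvalue at most $\lambda_k+n^2\delta$, and $n^2\delta\ge(M+k^{2/d})e^{-C\ell}$. This proves the first claim. Letting $\ell\to\infty$ bounds the multiplicity of $\lambda_k$ by $Ck\nu^{d-1}\le C(k+k^{1/d}M^{(d-1)/2})$. \qed

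\end{document}
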